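\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\mR{\mathbb R}\def\cE{\mathcal E}\def\cM{\mathcal M}\def\cU{\mathcal U}
\def\e{\mathrm e}\def\wh{\widehat}\def\wt{\widetilde}\def\ol{\overline}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}\def\bb{\mathbf b}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}\def\ba{\mathbf a}
\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bS{\mathbf S}\def\bI{\mathbf I}
\def\bW{\mathbf W}\def\bX{\mathbf X}\def\bZ{\mathbf Z}
\def\bxi{\boldsymbol\xi}\def\bth{\boldsymbol\vartheta}
\def\bSig{\boldsymbol\Sigma}\def\bGam{\boldsymbol\Gamma}

\begin{document}
\begin{center}
{\bf\Large Approximation Limits and Estimation Risk for the Grouped Network Vector Autoregressive Model with Edge-Specific Effects}
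\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The grouped network autoregressive model lets the effect of one node on another depend only on the latent groups of the two nodes. We ask how restrictive this is: how many groups are needed to imitate a vector autoregression that has an arbitrary coefficient on every edge? Barring very large hubs, a subgraph count gives the answer up to logarithmic factors. On a $d$-regular network with $N$ nodes, the number needed for a fixed relative error $r$ is $\min\{r^{-d},\sqrt{Nd}\}$. For independent Gaussian effects and a growing number of groups $G$, we find the asymptotically exact fraction of the variation that is left unexplained on a general network. It is a weighted average of $G^{-2/\rho_i}$, where $\rho_i$ is the load of node $i$ when the edges are shared between their endpoints as evenly as possible. The same fraction determines the risk and the effective degrees of freedom of the least-squares estimator. The risk is a convex combination of the risks of the homogeneous and the unrestricted models.
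\end{abstract}

\section{Introduction}

Time series observed on the nodes of a large network are now common in finance and in the study of social media. A model for such data must say how much the influence of one node on another may vary across edges. A single coefficient is often too rigid, and one coefficient per edge is hard to interpret. Latent groups are a popular compromise.

Let $a_{ij}=1$ if node $i$ follows node $j$ and $a_{ij}=0$ otherwise, where $1\le i,j\le N$ and $a_{ii}=0$. Write $n_i=\sum_ja_{ij}$ and $w_{ij}=a_{ij}/n_i$, with $0/0=0$. The grouped network autoregressive (GNAR) model of \citet{ZXF} is
\begin{equation}\label{gnar}
Y_{it}=\sum_{j\ne i}\beta_{g_ig_j}w_{ij}Y_{j(t-1)}+\nu_{g_i}Y_{i(t-1)}+\bz_i^\top\boldsymbol\zeta_{g_i}+\varepsilon_{it},\qquad t=1,\dots,T,
\end{equation}
where the memberships $g_i\in\{1,\dots,G\}$ are unknown. For $G=1$ this is the network autoregression (NAR) of \citet{Zhu17}. For $G=N$ every edge has its own coefficient, and we call the model the unrestricted network vector autoregression (VAR). \citet{ZXF} regard the restriction on the network effects as plausible for sparse networks and doubtful for dense ones. They study departures from the model by simulation, using the relative Frobenius error of the coefficient matrix.

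This raises a question about the range between the two extremes. \emph{How many groups does it take for the GNAR model to imitate every VAR on the same network?} The model has only $G^2$ network parameters, which suggests that $G^2$ must be comparable to the number of edges. However, the memberships are also fitted, and each of them can store $\log G$ nats about the edges at its node. We show that essentially all of this storage can be used, even though each coefficient is read from just two memberships through a table common to the whole network. On a sparse network, a moderate number of groups therefore fits any network effects, whether or not the nodes have types.

\subsection{Comparison to existing works}

The theory of \citet{ZXF} assumes that \eqref{gnar} holds with $G_0$ groups and bounds the estimation error for a fixed $G\ge G_0$, as \citet{Liu} do for panel data. Later work treats several networks \citep{Ren}, an unknown network \citep{ABP}, and groups of edges \citep{Lyu}. In these papers the grouping is a property of the data-generating process. We are not aware of a result that quantifies what \eqref{gnar} can fit when there are no groups.

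For panel data, \citet{BLM} use groups as an approximation device. If each individual has $d$ continuous parameters, the squared error of $k$-means is of order $G^{-2/d}$. Block approximations of smooth graphons \citep{GLZ} also rest on low-dimensional node types. Here the heterogeneity belongs to the edges and each coefficient is shared by two nodes, so the relevant dimension has to be found. It turns out to be the balanced load of \citet{Hajek}, which can be far below the out-degree.

The closest mathematical work concerns homomorphisms of edge-colored graphs \citep{AM}. For graph classes of density $\rho$ and bounded acyclic chromatic number, \citet{GG} show that a target which reproduces every coloring of the edges with $k$ colors needs at least $k^\rho$ vertices, and that $ck^{\lceil\rho\rceil}$ suffice. \citet{Gus} removes the ceiling for rational $\rho$. We borrow their idea of storing the value of an edge at an endpoint, indexed by a color of the other endpoint. Their results concern a fixed class with $k\to\infty$, and the constant $c$ of \citet{GG} is at least exponential in $\rho$. Applied to rounded coefficients at a fixed accuracy, that bound thus loses a factor exponential in the degree. Our bounds lose only polynomial and logarithmic factors, which is what makes exact limits possible. We also use ideas from Gaussian source coding \citep{Shannon,Sak}, successive refinement \citep{EC}, coverings of ellipsoids \citep{DPP} and harmonious colorings \citep{LM}.

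\subsection{Main Contributions and Organization}

We make three contributions. First, we give nonasymptotic upper and lower bounds on the number of groups needed to approximate all network effects. They hold for every network and match up to logarithmic factors at any fixed accuracy, unless the network has very large hubs. Second, we find the exact limit of the approximation error for Gaussian effects, with no restriction on the in-degrees. Third, we derive the exact first-order risk of the least-squares estimator under such effects. This includes the case of a homogeneous model fitted with too many groups.

Section~\ref{sec:app} treats approximation and Section~\ref{sec:est} treats estimation. Section~\ref{sec:con} lists what remains open. The Appendix contains all proofs.

{\bf Notations.} Let $[n]=\{1,\dots,n\}$. The edge set is $\cE=\{(i,j):a_{ij}=1\}$ and $M=|\cE|\ge1$. For $S\subset[N]$, $\cE(S)$ is the set of edges with both endpoints in $S$, and $m(S)=|\cE(S)|$. The extreme out-degrees are $n_{\min}$ and $n_{\max}$, and $\Delta$ is the largest total (in plus out) degree. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\bv\|_{\bSig}^2=\bv^\top\bSig\bv$.

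\section{Model Approximation}\label{sec:app}

We identify the off-diagonal part of a coefficient matrix supported on the network with a vector $\bx\in\mR^{\cE}$. The vectors available to model \eqref{gnar}, and the distance to them, are
\[
\cM_G=\big\{(\beta_{g_ig_j}/n_i)_{(i,j)\in\cE}:\ (g_i)\in[G]^N,\ (\beta_{gg'})\in\mR^{G\times G}\big\},\qquad d_G(\bx)=\min_{\bb\in\cM_G}\|\bx-\bb\|.
\]
The set $\cM_G$ is a finite union of linear subspaces. It increases with $G$, and $\cM_N=\mR^{\cE}$. We leave the nodal parameters aside in this section. If they take $G_0$ distinct values, they are accommodated by multiplying $G$ by $G_0$.

\subsection{Number of Groups for Arbitrary Network Effects}

For $0<r<1$, let $G^*(r)$ be the smallest $G$ such that $d_G(\bx)\le r\|\bx\|$ for all $\bx\in\mR^{\cE}$. Define
\[
\rho_{\max}=\max_{S\ne\emptyset}\frac{m(S)}{|S|},\qquad
\Lambda(r)=\max_{S\ne\emptyset}\ \min\Big\{r^{-m(S)/|S|},\ \sqrt{m(S)}\Big\}.
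\]
The two terms in $\Lambda(r)$ correspond to two ways of fitting the edges inside $S$. Their values can be stored in the $|S|$ memberships, or each edge can be given its own entry of the table $(\beta_{gg'})$.

\begin{theorem}\label{t1}
Let $\ell=\log(4N/r)/(1-r)$ and $D=\min\{\Delta,1/r\}$. There is an absolute constant $C$ such that, for every network and every $0<r<1$,\\
(a). $\ \Lambda(r)/(\e\ell)^2\le G^*(r)\le(\ell D)^C\min\{\Lambda(r)+\Delta,\ r^{-\rho_{\max}}\}$;\\
(b). if $G\ge\{n_{\max}D\log(6/r)\}^C\,r^{-\rho_{\max}}$, then $d_G(\bx)\le r\sqrt M\|\bx\|_\infty$ for all $\bx$.
\end{theorem}
See Appendix~\ref{p1} for the proof.

For fixed $r$, part (a) shows that $G^*(r)$ equals $\Lambda(r)$ up to a power of $\log N$ whenever $\min\{\Delta,r^{-\rho_{\max}}\}$ is at most $\Lambda(r)$ times such a power. This covers all networks with polylogarithmic degrees. It also covers all $d$-regular networks, in which every in-degree and out-degree equals $d$, however large $d$ is. For them
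\[
\Lambda(r)=\min\{r^{-d},\sqrt{Nd}\}.
\]
As an example, take $d\sim c\log N$, the order of the degrees in the block-model simulations of \citet{ZXF}, and $G\sim N^a$. The worst-case relative error $\sup_{\bx}d_G(\bx)/\|\bx\|$ then tends to $\e^{-a/c}$ for $a<1/2$ and to $0$ for $a>1/2$. The passage from NAR to VAR is thus gradual at first and ends with a jump.

The bound in part (b) does not involve $N$, and $D\le1/r$ whatever the in-degrees are. If the out-degrees are bounded, a bounded number of groups therefore approximates all bounded effects to any prescribed mean squared error. In this sense the group assumption holds approximately on every such network.

\begin{remark}\label{hub}
The term $\Delta$ cannot be dropped. Suppose that $n$ nodes all follow the same $k=\lceil\log^2n\rceil$ other nodes. Then $\Lambda(r)\le\sqrt{nk}$ and $\Delta=n$, but at most $kG$ entries of the table can be in use. For fixed $r$ and large $n$, Appendix~\ref{p1} gives $G^*(r)\ge n/(\e\ell)^4$.
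\end{remark}

\subsection{Exact Error for Gaussian Network Effects}

The worst case is governed by one subgraph, whereas typical effects involve the whole network. Split each edge $e=(i,j)$ into nonnegative fractions with $\theta_{e,i}+\theta_{e,j}=1$, and give node $i$ the load $\rho_i=\sum_{e\ni i}\theta_{e,i}$. The \emph{balanced loads} \citep{Hajek} are those that minimize $\sum_i\rho_i^2$. They are unique by strict convexity, and they sum to $M$. From now on $\rho_i$ denotes the balanced load, and
\begin{equation}\label{psi}
\Psi(G)=\frac1M\sum_{i:\rho_i>0}\rho_i\,G^{-2/\rho_i}.
\end{equation}

\begin{theorem}\label{t2}
Let $\bx$ have independent $N(0,1)$ entries.\\
(a). If $u=G^2/M\le1$, then $M^{-1}E\,d_G^2(\bx)\ge\Psi(G)-u\{2+\log(1/u)\}$.\\
(b). Along any sequence of networks with $G\to\infty$, $G^2=o(M)$ and $\log\log(3n_{\max})=o(\log G)$,
\[
M^{-1}d_G^2(\bx)=\Psi(G)+o_p(1).
\]
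(c). For every realization of $\bx$, $\ d_G^2(\bx)\le(2\Delta/G+M/G^2)\|\bx\|^2$.
\end{theorem}
See Appendix~\ref{p2} for the proof.

The quantity $G^{-2/\rho}$ is Shannon's distortion for $\rho$ Gaussian coordinates described by $\log G$ nats. Part (b) says that each node acts as an ideal quantizer for its balanced share of the edges. If every node follows $d$ others, then $\rho_i=d$ and $\Psi(G)=G^{-2/d}$, regardless of the in-degrees. In general, the nodes that are followed carry part of the load. If one node in ten follows $90$ of the remaining nodes, and each of these has $10$ followers, all the loads equal $9$. Part (c) shows that the condition $G^2=o(M)$ is of the right order, since the error vanishes once $G^2/M\to\infty$ and $G/\Delta\to\infty$.

\section{Model Estimation}\label{sec:est}

We now fit \eqref{gnar} to data whose network effects vary at random across edges. Let $\bW=(w_{ij})$, $\by_0=\mathbf 0$ and
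\begin{equation}\label{dgp}
\by_t=\bB\by_{t-1}+\boldsymbol\varepsilon_t,\qquad \bB=\ol\bB+\tau\bX,\qquad\ol\bB=\nu\bI+\beta\bW,
\end{equation}
where $\bX$ has entries $x_{ij}$ on the edges and zeros elsewhere. The constants $\nu$ and $\beta$ are fixed, while $\tau\ge0$ may vary with $N$.

Following \citet{ZXF}, let $Q$ be the average of the $NT$ squared residuals of \eqref{gnar}, with any time-invariant covariates. Let $\wh Q_G$ be its minimum over the memberships and all real parameter values. Let $\wh\bB_G$ be the autoregression matrix of any minimizer.

\subsection{Conditions for the Risk Formula}

\begin{condition}\label{c1}
{\sc (Distribution)} The variables $x_{ij}\sim N(0,1)$ and $\varepsilon_{it}\sim N(0,\sigma^2)$ are mutually independent, and $\sigma>0$ is fixed.
\end{condition}
\begin{condition}\label{c2}
{\sc (Stability)} $\|\ol\bB\|\le c_0$ for a constant $c_0<1$, and $\tau^2(\Delta+\log N)\to0$.
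\end{condition}
\begin{condition}\label{c3}
{\sc (Network and Sample Size)} $n_{\min}\to\infty$, $\log\log n_{\max}=o(M/N)$ and $n_{\max}+\log N=o(T)$.
\end{condition}

On a $d$-regular network, the first part of Condition~\ref{c2} follows from $|\nu|+|\beta|<1$. If $d^2/\log N\to\infty$, the second part allows $\tau$ of order $1/d$, so the edge-specific deviations may be as large as the mean effect $\beta/d$. The last part of Condition~\ref{c3} ensures that the unrestricted VAR can be fitted node by node.

\subsection{Risk and Effective Degrees of Freedom}

Put $\kappa^2=(1-\nu^2)/T$. To first order, this is the squared error per edge of the unrestricted least-squares estimator; see \eqref{ols}.

\begin{theorem}\label{t3}
Assume Conditions \ref{c1}--\ref{c3}. For any sequence $G\ge1$ with $G^2=o(M)$,\\
(a). $M^{-1}\|\wh\bB_G-\bB\|_F^2=\Psi(G)\,\tau^2+\{1-\Psi(G)\}\,\kappa^2+o_p(\tau^2+\kappa^2)$;\\
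(b). $NT(\wh Q_1-\wh Q_G)/\sigma^2=(1+\tau^2/\kappa^2)\,M\{1-\Psi(G)+o_p(1)\}$.
\end{theorem}
See Appendix~\ref{p3} for the proof.

By part (a), the risk moves monotonically from the NAR value $\tau^2$ towards the VAR value $\kappa^2$ as $G$ grows. To first order there is no interior optimum. Thus the advantage of the GNAR model over both extremes depends on structure in the network effects, and heterogeneity alone does not produce it. When $\Psi(G)=\kappa^2/(\tau^2+\kappa^2)$, the risk is $2\tau^2\kappa^2/(\tau^2+\kappa^2)$. This is twice the risk of optimal linear shrinkage, the factor found by \citet{Don} for denoising by compression.

When $\tau=0$, the model is correctly specified with one group. The statistic in part (b) is then
\[
\sum_{i=1}^N\rho_i\big(1-G^{-2/\rho_i}\big)+o_p(M),
\]
and the sum plays the role of the degrees of freedom in Wilks' theorem. A node contributes about $\rho_i$ if its load is much smaller than $\log G$, and about $2\log G$ if its load is much larger. When $\log G$ is comparable to the loads, the sum is a positive fraction of $M$, although the table has only $o(M)$ entries.

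\section{Concluding Remarks}\label{sec:con}

We have described how the GNAR model passes from the NAR model to the unrestricted VAR. While $G^2$ is small compared with the number of edges, its flexibility is governed by the ratio of $\log G$ to the balanced loads. A reduction in the loss from adding groups should be compared with Theorem~\ref{t3}(b) before it is read as evidence of node types.

Three questions remain open. First, the bounds in Theorem~\ref{t1}(a) need not match when both $\Delta$ and $r^{-\rho_{\max}}$ greatly exceed $\Lambda(r)$. Second, for a small fixed $G$ we have the lower bound of Theorem~\ref{t2}(a) but no exact constant, and Theorem~\ref{t3}(b) only shows that the null statistic is $o_p(M)$. Third, our results concern the global minimizer of $Q$. We do not know whether coordinate descent comes close to it.

\begin{thebibliography}{99}\small
\bibitem[Alon and Marshall(1998)]{AM} Alon, N. and Marshall, T. H. (1998), ``Homomorphisms of edge-colored graphs and Coxeter groups,'' \emph{J. Algebraic Combin.}, 8, 5--13.
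\bibitem[Andreou et al.(2026)]{ABP} Andreou, P., Baek, C. and Pipiras, V. (2026), ``Homogeneity fusion for sparse grouped network VAR models,'' arXiv:2612.49976.
\bibitem[Bandeira and van Handel(2016)]{BvH} Bandeira, A. S. and van Handel, R. (2016), ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, 44, 2479--2506.
\bibitem[Bonhomme et al.(2022)]{BLM} Bonhomme, S., Lamadon, T. and Manresa, E. (2022), ``Discretizing unobserved heterogeneity,'' \emph{Econometrica}, 90, 625--643.
\bibitem[Donoho(2002)]{Don} Donoho, D. L. (2002), ``The Kolmogorov sampler,'' technical report, Stanford University.
\bibitem[Dumer et al.(2004)]{DPP} Dumer, I., Pinsker, M. S. and Prelov, V. V. (2004), ``On coverings of ellipsoids in Euclidean spaces,'' \emph{IEEE Trans. Inform. Theory}, 50, 2348--2356.
\bibitem[Equitz and Cover(1991)]{EC} Equitz, W. H. R. and Cover, T. M. (1991), ``Successive refinement of information,'' \emph{IEEE Trans. Inform. Theory}, 37, 269--275.
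\bibitem[Gao et al.(2015)]{GLZ} Gao, C., Lu, Y. and Zhou, H. H. (2015), ``Rate-optimal graphon estimation,'' \emph{Ann. Statist.}, 43, 2624--2652.
\bibitem[Gu\'spiel(2022)]{Gus} Gu\'spiel, G. (2022), ``Smaller universal targets for homomorphisms of edge-colored graphs,'' \emph{J. Comb. Optim.}, 44.
\bibitem[Gu\'spiel and Gutowski(2017)]{GG} Gu\'spiel, G. and Gutowski, G. (2017), ``Universal targets for homomorphisms of edge-colored graphs,'' \emph{J. Combin. Theory Ser. B}, 127, 53--64.
\bibitem[Hajek(1990)]{Hajek} Hajek, B. (1990), ``Performance of global load balancing by local adjustment,'' \emph{IEEE Trans. Inform. Theory}, 36, 1398--1414.
\bibitem[Lee and Mitchem(1987)]{LM} Lee, S.-M. and Mitchem, J. (1987), ``An upper bound for the harmonious chromatic number of a graph,'' \emph{J. Graph Theory}, 11, 565--567.
\bibitem[Liu et al.(2020)]{Liu} Liu, R., Shang, Z., Zhang, Y. and Zhou, Q. (2020), ``Identification and estimation in panel models with overspecified number of groups,'' \emph{J. Econometrics}, 215, 574--590.
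\bibitem[Lyu et al.(2026)]{Lyu} Lyu, Q., Zhang, X., Li, G. and Wang, D. (2026), ``Reduced-rank network autoregression with grouped edge effects,'' arXiv:2601.01510.
\bibitem[Ren et al.(2024)]{Ren} Ren, Y., Zhu, X., Xu, G. and Ma, Y. (2024), ``Multi-relational network autoregression model with latent group structures,'' arXiv:2406.03296.
\bibitem[Sakrison(1968)]{Sak} Sakrison, D. J. (1968), ``A geometric treatment of the source encoding of a Gaussian random variable,'' \emph{IEEE Trans. Inform. Theory}, 14, 481--486.
\bibitem[Shannon(1959)]{Shannon} Shannon, C. E. (1959), ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, 7, 142--163.
\bibitem[Zhu et al.(2017)]{Zhu17} Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017), ``Network vector autoregression,'' \emph{Ann. Statist.}, 45, 1096--1123.
\bibitem[Zhu, Xu and Fan(2022)]{ZXF} Zhu, X., Xu, G. and Fan, J. (2022), ``Simultaneous estimation and group identification for network vector autoregressive model with heterogeneous nodes,'' arXiv:2209.12229.
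\end{thebibliography}

\appendix
\section{Appendix: Technical Proofs}

\subsection{A Lower Bound}

\begin{lemma}\label{low}
Let $S\subset[N]$, let $\cU$ be a subspace of $\mR^{\cE}$, and put $q=G^2+\dim\cU$. For $e\in\cE(S)$, let $x_e$ be independent $N(0,1)$ variables and let $1\le t_e\le t$. For $0<\eta\le1$,
\[
E\min_{\bb\in\cM_G+\cU}\sum_{e\in\cE(S)}t_e(x_e-b_e)^2\ge(1-\eta)m(S)+\sum_{e\in\cE(S)}\log t_e-2|S|\log G-q\log(t/\eta).
\]
\end{lemma}
\begin{proof}
Restricted to $\cE(S)$, the set $\cM_G+\cU$ is a union of at most $G^{|S|}$ subspaces $V$ of dimension at most $q$. Let $F_V(\bx)$ be the minimum over $V$. In the variables $v_e=\sqrt{t_e}x_e$ we have $F_V=\|\bv-\Pi\bv\|^2$ for an orthogonal projection $\Pi$ of rank at most $q$, and $\|\bx\|^2\ge\|\Pi\bv\|^2/t$. Hence
\[
E\,\e^{\{(1-\eta)\|\bx\|^2-F_V\}/2}=(2\pi)^{-m(S)/2}\int\e^{-(\eta\|\bx\|^2+F_V)/2}\,d\bx\le(t/\eta)^{q/2}\prod_et_e^{-1/2}.
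\]
Sum over $V$ and apply Jensen's inequality.
\end{proof}

\subsection{Construction of the Groups}

The first lemma lets one node describe several edges, each at its own precision.

\begin{lemma}\label{cover}
Let $\bC$ and $\bS$ be positive diagonal $k\times k$ matrices with $\bC^2+\bS^2=\bI$ and $\bS\succeq s_0\bI$, $s_0>0$. Let $\bu\ne\mathbf0$ and $H\ge|\log\|\bu\||+\log(8\sqrt k/s_0)$. Let $\bv=\e^{U}\bxi$, where $U$ is uniform on $[-H,H]$ and $\bxi\sim N(\mathbf0,\bI)$ is independent of $U$. Then
\[
P\big\{\|\bC^{-1}(\bu-\bS\bv)\|\le\|\bu\|\big\}\ge\det\bC/(8kH).
\]
\end{lemma}
\begin{proof}
Let $A$ be the set of $\bv$ satisfying the inequality, and put $\bw=\bC^{-1}(\bS\bu-\bv)$. Expanding coordinatewise gives $\|\bC^{-1}(\bu-\bS\bv)\|^2-\|\bu\|^2=\|\bw\|^2-\|\bv\|^2$, so $A=\{\|\bw\|\le\|\bv\|\}$.

On $A$ we have $\|\bS\bv\|\le2\|\bu\|$ and $\|\bS\bu\|\le2\|\bv\|$, and hence $|\log\|\bv\||\le H-\log(4\sqrt k)$. Also $|\log\|\bxi\||\le\log(4\sqrt k)$ with probability at least $1/2$. The density of $\log\|\bv\|$ is therefore at least $1/(4H)$ in this range. By rotation invariance, the density of $\bv$ on $A$ is at least $(4H\Omega_k\|\bv\|^k)^{-1}$, where $\Omega_k$ is the area of the unit sphere.

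Change variables to $\bw=t\ba$ with $\|\ba\|=1$, so that $\bv=\bS\bu-t\bC\ba$. The function $t\mapsto\|\bv\|$ is positive at $0$ and Lipschitz with constant less than one. It equals $t$ at a unique $t_*>0$, and $t\le\|\bv\|\le2t_*-t$ for $t\le t_*$. Substituting $s=t/(2t_*-t)$,
\[
\int_0^{t_*}\frac{t^{k-1}\,dt}{(2t_*-t)^k}=\int_0^1\frac{s^{k-1}\,ds}{1+s}\ge\frac1{2k}.
\]
Thus $\int_A\|\bv\|^{-k}d\bv\ge\Omega_k\det\bC/(2k)$.
\end{proof}

Given labels on the nodes, call $\bb\in\mR^{\cE}$ \emph{tabular} if $b_{ij}$ is a function of the ordered pair of labels of $i$ and $j$. The next lemma is the main construction. In it, $R_e$ is the number of nats spent on edge $e$, and $L$ is the budget of a node. The nodes in $S_0$ store nothing.

\begin{lemma}\label{enc}
There is an absolute integer $C_1$ with the following property. Let $h\ge2$ and $K\ge1$ be integers, $0<L\le h$ and $S_0\subset[N]$. Suppose that each node has a type in $[h]$, that $R_e\in\{0\}\cup[1/h,h]$ depends only on the types of the endpoints of $e$, and that
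\begin{equation}\label{feas}
R(S):=\sum_{e\in\cE(S)}R_e\le L\,|S\setminus S_0|\qquad\text{for all }S\subset[N].
\end{equation}
Then for every $\bx$ there is a labeling with at most $Kh^{C_1}\e^L$ labels, at most $Kh^{C_1}$ of which occur on $S_0$, and a tabular $\bb$ that vanishes where $R_e=0$, such that
\begin{equation}\label{encb}
\|\bx-\bb\|^2\le\sum_e\e^{-2R_e}x_e^2+\e^{-h}M\|\bx\|_\infty^2+\epsilon_K\|\bx\|^2,\qquad\epsilon_K=\frac{h^{C_1}}{K}I(K\le\Delta^2).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\|\bx\|_\infty=1$.

\emph{Step 1: sharing the rates.} We divide $R_e$ between the endpoints of $e$ in a way that can be read from short labels. Let $\phi(s)=\min\{1,(1+s)_+/2\}$, so that $\phi(s)+\phi(-s)=1$ and $\phi(s)=0$ for $s\le-1$. Put $p^*=5h^2+1$ and $L'=(1+1/h)L$. For heights $p_i\in[0,p^*]$ with $p_i=p^*$ on $S_0$, let $F_i=\sum_{e\ni i}R_e\phi(p_j-p_i)$, where $j$ is the other endpoint of $e$. Consider the map that sends each $p_i$, $i\notin S_0$, to the point of $[0,p^*]$ nearest to $p_i+F_i-L'$. By Brouwer's theorem it has a fixed point. At this point, for $i\notin S_0$,
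\[
p_i>0\ \Rightarrow\ F_i\ge L',\qquad p_i<p^*\ \Rightarrow\ F_i\le L'.
\]
Let $V_s=\{i:p_i\ge s\}$. An edge that contributes to $F_i$ for some $i\in V_s$ lies in $\cE(V_{s-1})$, and its contributions total at most $R_e$. For $1\le s\le p^*$ this gives $L'|V_s\setminus S_0|\le R(V_{s-1})$, and so $R(V_s)\le R(V_{s-1})/(1+1/h)$ by \eqref{feas}. Hence $R(V_{p^*-1})\le2^{-5h}hM$. Call the edges of $\cE(V_{p^*-1})$ with $R_e>0$ exceptional. There are at most $2^{-5h}h^2M\le\e^{-h}M/2$ of them.

Let $\bar p_i=\lfloor hp_i\rfloor/h$, and define the share of $i$ in an edge $e$ with other endpoint $j$ by
\[
R_{e,i}=\frac h{h-1}R_e\Big\{\phi(\bar p_j-\bar p_i)-\frac1{2h}\Big\}_+I(\bar p_i<p^*).
\]
Rounding changes $\phi$ by at most $1/(2h)$, so the shares of a node sum to at most $L'h/(h-1)\le L+4$. Nodes in $S_0$ have no positive share. The two shares of a nonexceptional edge sum to at least $R_e$. This is clear if both heights are below $p^*$. Otherwise one height is $p^*$, the other is below $p^*-1$, and the lower endpoint has $\phi=1$. Finally, $\phi(\bar p_j-\bar p_i)$ is a multiple of $1/(2h)$, so positive shares lie in $[1/(2h^2),2h]$. A node therefore has at most $k:=6h^3$ positive shares.

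\emph{Step 2: colors.} The out-block of node $i$ is the set of edges $(i,j)$ in which $i$ has a positive share. Its in-block is the set of such edges $(j,i)$. Given colors $\chi_j\in[K]$, a block clashes if the other endpoints $j$ of two of its edges have the same color. An in-block is \emph{idle} if it clashes. An out-block is idle if it clashes or has an edge in a clashing in-block. Let $\mathcal F$ be the union of the idle blocks.

For independent uniform colors, $P(e\in\mathcal F)\le(k+2)k^2/(2K)\le k^3/K$. If $K>\Delta^2$, a greedy coloring separates all nodes with a common neighbor, and then $\mathcal F=\emptyset$. For $C_1$ large we can thus fix colors with $2\sum_{e\in\mathcal F}x_e^2\le\epsilon_K\|\bx\|^2$.

\emph{Step 3: two rounds of encoding.} The followers describe their edges first, and the followed nodes then describe the residuals. For $a=1,2$, let $f^{(a)}_1=\mathbf0\in\mR^K$. Let $f^{(a)}_2,f^{(a)}_3,\dots\in\mR^K$ be independent vectors of the form $\e^U\bxi$ in Lemma~\ref{cover}, with $H=6h$. Node $i$ will choose indices $\mu_i^{(1)}$ and $\mu_i^{(2)}$. For $e=(i,j)$ put
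\[
c_e^{(1)}=\e^{-R_{e,i}},\quad c_e^{(2)}=\e^{-R_{e,j}},\quad v_e^{(1)}=f^{(1)}_{\mu_i^{(1)}}(\chi_j),\quad v_e^{(2)}=f^{(2)}_{\mu_j^{(2)}}(\chi_i),
\]
and $s_e^{(a)}=\{1-(c_e^{(a)})^2\}^{1/2}$. Define
\[
u_e^{(0)}=c_e^{(1)}c_e^{(2)}x_e,\qquad u_e^{(a)}=\frac{u_e^{(a-1)}-s_e^{(a)}v_e^{(a)}}{c_e^{(a)}},\qquad
b_e=x_e-u_e^{(2)}=\frac{s_e^{(1)}v_e^{(1)}}{c_e^{(1)}c_e^{(2)}}+\frac{s_e^{(2)}v_e^{(2)}}{c_e^{(2)}}.
\]
Then $\bb$ is tabular for the labels $(\text{type of }i,\bar p_i,\chi_i,\mu_i^{(1)},\mu_i^{(2)})$, and $b_e=0$ if $R_e=0$. Round $1$ changes only coordinates in out-blocks, and round $2$ only coordinates in in-blocks. The blocks of one round are disjoint.

In round $a$, consider a node whose block is not idle and on which $\bu^{(a-1)}$ has norm at least $\e^{-3h}$. Let $\varsigma$ be the sum of its shares in the block. The node tries the first $\lceil576kh^2\e^{\varsigma}\rceil$ random vectors $f^{(a)}_\mu$, and chooses the first for which the norm on the block does not increase. If there is none, and in all other cases, it chooses the index $1$.

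We have $|u_e^{(0)}|\le1$ and $|u_e^{(1)}|\le\sqrt k$, so the norm on a block before its round is at most $k\le\e^{3h}$. Also $s_e^{(a)}\ge1/(2h)$ on the block, and the colors involved are distinct. Conditionally on the earlier round, Lemma~\ref{cover} therefore applies, and each try succeeds with probability at least $\e^{-\varsigma}/(48kh)$. All tries fail with probability at most $\e^{-12h}$. The index $1$ multiplies the squared norm by at most $\e^{4h}$. On a block that is not idle, the expected increase of the squared norm is thus at most $\e^{4h}\max\{\e^{-6h},k^2\e^{-12h}\}\le\e^{-2h}$.

On an idle block $|u_e^{(a)}|\le|x_e|$. For $a=2$ this holds because each edge of an idle in-block lies in an idle out-block or in no out-block. Each round has at most $M$ nonempty blocks, so
\[
E\|\bu^{(2)}\|^2\le\|\bu^{(0)}\|^2+2M\e^{-2h}+2\sum_{e\in\mathcal F}x_e^2,\qquad\|\bu^{(0)}\|^2\le\sum_e\e^{-2R_e}x_e^2+\e^{-h}M/2.
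\]
Some realization of the random vectors therefore satisfies \eqref{encb}.

It remains to count the labels. We have $\mu_i^{(1)}\mu_i^{(2)}\le Z:=(578kh^2)^2\e^{L+4}$, which leaves at most $Z(1+\log Z)$ pairs of indices. On $S_0$ both indices equal $1$. The other components take at most $h(hp^*+1)K$ values.
\end{proof}

The next lemma gives edges their own entries in the table. Its second part is a greedy bound of the kind proved by \citet{LM}.

\begin{lemma}\label{tab}
Let $m=m(S)\ge1$. Given a coloring of $S$, call an edge of $\cE(S)$ repeated if another edge of $\cE(S)$ has the same ordered pair of colors.\\
(a). For all $K$ and $\bx$, there is a coloring with $K$ colors for which the sum of $x_e^2$ over the repeated edges is at most $(2\Delta/K+m/K^2)\|\bx\|^2$.\\
(b). There is a coloring with at most $6\Delta^2\sqrt m$ colors and no repeated edge.
\end{lemma}
\begin{proof}
(a) Use independent uniform colors. Two edges have the same pair of colors with probability $1/K$ if they have the same first endpoint, have the same second endpoint, or are reverses of each other. A given edge has at most $2\Delta$ such partners. In all other cases the probability is $1/K^2$.

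(b) Ignore directions and color the at most $2m$ nonisolated nodes in turn. At node $i$, exclude the colors already used $\lceil\sqrt m\rceil$ times and the colors within distance two of $i$. Also exclude the colors that already appear on an edge together with the color of a neighbor of $i$. This excludes at most $2\sqrt m+\Delta^2+\Delta^2\lceil\sqrt m\rceil\le5\Delta^2\sqrt m$ colors. The resulting coloring is proper, and distinct adjacent pairs of nodes receive distinct pairs of colors.
\end{proof}

\begin{lemma}\label{wts}
Let $\bb$ be tabular with $G'$ labels. Then $\bb\in\cM_{G'n_{\max}}$. Moreover, for $0<\eta\le1$ there is $G\le G'(1+2\eta^{-1}\log n_{\max})$ with $d_G(\bb)\le\eta\|\bb\|$.
\end{lemma}
\begin{proof}
Append a number $\wt n_i$ to the label of $i$ and use the table entries $\wt n_ib_{ij}$. For the first claim take $\wt n_i=\max\{n_i,1\}$. For the second, round this number down to a power of $1+\eta$.
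\end{proof}

\subsection{Proof of Theorem \ref{t1}}\label{p1}

Write $\lambda=\log(1/r)$ and $\Lambda=\Lambda(r)$. Note that $1\le\Lambda\le N$, $\ell>2$ and $1/\ell\le\lambda\le\ell$.

\emph{Lower bound in (a).} Let $G=G^*(r)$, let $S$ attain $\Lambda$, and put $m=m(S)$. We may assume that $G\le\Lambda/\ell^2$, so that $u=G^2/m\le\ell^{-4}$. Take $\bx$ Gaussian on $\cE(S)$ and zero elsewhere. Apply Lemma~\ref{low} with $\cU=\{\mathbf0\}$, $t_e=t=r^{-2}$ and $\eta=u$. The left side is at most $m$ by the definition of $G^*(r)$. Therefore
\[
\frac{|S|\log G}m\ge\lambda(1-u)-\frac u2\Big(1+\log\frac1u\Big)\ge\lambda(1-u)-\sqrt u\ge\lambda\Big(1-\frac2\ell\Big).
\]
Since $m\lambda/|S|\ge\log\Lambda$ and $\log\Lambda\le\ell$, we obtain $\log G\ge\log\Lambda-2$.

For Remark~\ref{hub}, take $S=[N]$. The subspaces in Lemma~\ref{low} now have dimension at most $kG$, so the argument applies with $u=G/n$ whenever $G\le n/\ell^4$. Since $m\lambda/|S|\ge\log n$ for large $n$, it gives $\log G\ge\log n-2$ in that case. Either way $G\ge n/(\e\ell)^4$.

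\emph{Upper bound in (a).} Let $\rho=\log(2\Lambda)/\lambda$, and let $S_0$ maximize $m(S)-\rho|S|$ over all $S$, including the empty set. If $S_0\ne\emptyset$, then $r^{-m(S_0)/|S_0|}\ge2\Lambda$, and the definition of $\Lambda$ forces $m(S_0)\le\Lambda^2$. By maximality, every $S$ satisfies
\[
|\cE(S)\setminus\cE(S_0)|\le m(S\cup S_0)-m(S_0)\le\rho|S\setminus S_0|.
\]
Set $R_e=0$ on $\cE(S_0)$ and $R_e=(1+1/\ell)\lambda$ elsewhere, with types indicating membership of $S_0$. Then \eqref{feas} holds with $L=(1+1/\ell)\rho\lambda\le\rho\lambda+1$. Choose
\[
\eta=r^2/(16\ell^2),\qquad h=\lceil4\ell\rceil,\qquad K=\min\{\Delta^2+1,\lceil h^{C_1}/\eta\rceil\}.
\]
Then $\e^{-h}M\le\eta$ and $\epsilon_K\le\eta$. Outside $\cE(S_0)$ we have $\e^{-2R_e}\le r^2\e^{-2/\ell^2}\le r^2-16\eta$. Apply Lemma~\ref{enc} to $\bx$ with its coordinates in $\cE(S_0)$ replaced by zero. The squared error outside $\cE(S_0)$ is at most $(r^2-14\eta)\|\bx\|^2$.

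If $S_0\ne\emptyset$, Lemma~\ref{tab} colors it with at most $K'=\min\{6\Delta^2\Lambda,\lceil(4\Delta+2\Lambda)/\eta\rceil\}$ colors so that the repeated edges carry at most $\eta\|\bx\|^2$. Append this color to the labels on $S_0$, and reset $b_e=x_e$ on the edges of $\cE(S_0)$ that are not repeated. Now $\bb$ is tabular with at most $Kh^{C_1}(\e^L+K')$ labels, and
\[
\|\bx-\bb\|\le\sqrt{r^2-13\eta}\,\|\bx\|\le(r-6\eta)\|\bx\|.
\]
As $\|\bb\|\le2\|\bx\|$, Lemma~\ref{wts} gives $d_G(\bx)\le r\|\bx\|$ for some
\[
G\le Kh^{C_1}(\e^L+K')\min\{n_{\max},1+2\eta^{-1}\log N\}\le(\ell D)^C(\Lambda+\Delta).
\]
In the last step we use the first term of each minimum if $D=\Delta$, and the second if $D=1/r$.

For the bound $(\ell D)^Cr^{-\rho_{\max}}$ we may assume that $r^{-\rho_{\max}}\le N$, since $G^*(r)\le N$. The same argument then applies with $\rho=\rho_{\max}$ and $S_0=\emptyset$, and the term $K'$ is absent.

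\emph{Part (b).} Write $n=n_{\max}$, so that $\rho_{\max}\le n$. Apply Lemma~\ref{enc} with $S_0=\emptyset$, $R_e=\lambda+1/n$ and $L=\rho_{\max}R_e\le\rho_{\max}\lambda+1$. Take $h=\lceil3n\log(6/r)\rceil$ and $K=\min\{\Delta^2+1,\lceil4nh^{C_1}/r^2\rceil\}$. The three terms in \eqref{encb} are at most $r^2M\|\bx\|_\infty^2$ times $1-1/(2n)$, $1/(4n)$ and $1/(4n)$, respectively. The first claim of Lemma~\ref{wts} finishes the proof. \qed

\subsection{Proof of Theorem \ref{t2}}\label{p2}

For $e=(i,j)$ let $\rho_e=\min\{\rho_i,\rho_j\}$. In an optimal split, $\theta_{e,i}>0$ implies $\rho_i=\rho_e$, because otherwise moving some mass to the other endpoint would reduce $\sum_i\rho_i^2$. It follows that $\rho_e>0$, that $M\Psi(G)=\sum_eG^{-2/\rho_e}$, and that
\begin{equation}\label{load}
\sum_{e\in\cE(S)}\frac1{\rho_e}=\sum_{i\in S:\rho_i>0}\ \sum_{e\in\cE(S),\,e\ni i}\frac{\theta_{e,i}}{\rho_i}\le|S|.
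\end{equation}
Equality holds for the level sets $S=\{i:\rho_i>a\}$ with $a\ge0$, since $i\in S$ and $\theta_{e,i}>0$ then imply $e\in\cE(S)$.

\emph{Part (a).} We allow an additional subspace $\cU$, and put $q=G^2+\dim\cU$ and $u=q/M\le1$. Let $\bb$ be a nearest point of $\cM_G+\cU$ to $\bx$, and let $t_e=G^{2/\rho_e}$. For $0<s<1$, the set $\{e:t_e<1/s\}$ equals $\cE(S_s)$ for a level set $S_s$. By \eqref{load}, $\sum_{\cE(S_s)}\log t_e=2|S_s|\log G$. Lemma~\ref{low} with $t=1/s$ and $\eta=u$ gives
\[
E\sum_eI(t_e<1/s)\,t_e(x_e-b_e)^2\ge(1-u)\sum_eI(t_e<1/s)-q\log\{1/(su)\}.
\]
Integrating over $s$ yields $E\|\bx-\bb\|^2\ge(1-u)M\Psi(G)-q\{1+\log(1/u)\}$, which proves (a). The distance to a set is $1$-Lipschitz, so its variance is at most one by the Gaussian Poincar\'e inequality. Consequently, for nonrandom $\cU$,
\begin{equation}\label{lowp}
\min_{\bb\in\cM_G+\cU}\|\bx-\bb\|^2\ge M\Psi(G)-o_p(M)\qquad\text{if }G^2+\dim\cU=o(M).
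\end{equation}

\emph{Part (b).} Only the upper bound remains. Fix an integer $J\ge2$ and let $L=(1-1/J)\log G$. Let the type of node $i$ record $R_i=J^{-1}\lfloor J\min\{L/\rho_i,J\}\rfloor$, which takes at most $J^2+1$ values. Put $R_e=\max\{R_i,R_j\}\le L/\rho_e$. By \eqref{load}, condition \eqref{feas} holds with $S_0=\emptyset$. Uniformly in $e$,
\[
\e^{-2R_e}\le\e^{2/J}\max\{(G^{-2/\rho_e})^{1-1/J},\e^{-2J}\}\le G^{-2/\rho_e}+O(1/J).
\]
Apply Lemma~\ref{enc} to $\wt x_e=x_eI(|x_e|\le J)$ with $h=\lceil\log G\rceil$ and $K=h^{C_1+1}$, and then apply Lemma~\ref{wts} with $\eta=1/J$. The number of groups is at most $h^{2C_1+1}G^{1-1/J}(1+2J\log n_{\max})$, which is eventually below $G$. By Chebyshev's inequality, $M^{-1}\sum_e\e^{-2R_e}\wt x_e^2\le\Psi(G)+O(1/J)+o_p(1)$ and $M^{-1}\|\bx-\wt\bx\|^2\le3/J^2+o_p(1)$. The last two terms of \eqref{encb} are $o(M)$. Hence $M^{-1}d_G^2(\bx)\le\Psi(G)+O(1/J)+o_p(1)$, and $J$ is arbitrary.

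\emph{Part (c).} Use the colors of Lemma~\ref{tab}(a), with $S=[N]$ and $K=G$, as memberships. Set $\beta_{g_ig_j}=n_ix_{ij}$ for each edge that is not repeated, and set all other entries to zero. \qed

\subsection{Proof of Theorem \ref{t3}}\label{p3}

Put $\gamma=\sigma^2/(1-\nu^2)$, $\omega^2=\tau^2+\kappa^2$ and $\Psi=\Psi(G)$. Note that $N\le M/n_{\min}=o(M)$. Parametrize the unrestricted VAR with node-specific intercepts by $\bth\in\mR^{\cE}\times\mR^{2N}$. Its coordinates are the edge coefficients minus $\beta w_{ij}$, the diagonal coefficients minus $\nu$, and the intercepts. Vectors in $\mR^{\cE}$ are padded with zeros, so the true parameter is $\tau\bx$. The parameter set $\Theta_G$ of model \eqref{gnar} satisfies $\cM_G\times\{\mathbf0\}\subset\Theta_G\subset\cM_G\times\mR^{2N}$.

Let $J_i=\{i\}\cup\{j:a_{ij}=1\}$ and $\mathcal X_{it}=((Y_{j(t-1)})_{j\in J_i},1)^\top$. Let $\wh\bSig$ be block diagonal with blocks $T^{-1}\sum_t\mathcal X_{it}\mathcal X_{it}^\top$, and let $\wt\bth$ be the unrestricted least-squares estimator. Then
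\begin{equation}\label{quad}
NQ(\bth)=NQ(\wt\bth)+\|\bth-\wt\bth\|^2_{\wh\bSig}.
\end{equation}

\emph{Step 1: the design.} Let $\bGam(\bB)=\sigma^2\sum_{k\ge0}\bB^k(\bB^k)^\top$ and $\bGam=\bGam(\ol\bB)$. Let $\bSig$ be block diagonal with blocks $\mathrm{diag}(\bGam_{J_iJ_i},1)$. Its eigenvalues are bounded away from zero and infinity.

An $N\times N$ matrix with at most $\Delta$ independent $N(0,1)$ entries in each row and column, and zeros elsewhere, has expected norm $O(\sqrt\Delta+\sqrt{\log N})$ \citep[Theorem 3.1]{BvH}. Thus $\|\bB-\ol\bB\|=o_p(1)$, and so $\|\bGam(\bB)-\bGam\|=o_p(1)$. Condition on a value of $\bx$ with $\|\bB\|\le(1+c_0)/2$. Then $(\by_0,\dots,\by_{T-1})$ is centered Gaussian, and its covariance matrix has norm at most $4\sigma^2/(1-c_0)^2$. Also $T^{-1}\sum_{t<T}E\by_t\by_t^\top=\bGam(\bB)+O(1/T)$ in norm.

For a unit vector $\ba$ and $0<\delta<1$, the standard tail bounds for Gaussian linear and quadratic forms apply to the time averages of $\ba^\top\by_t$ and $(\ba^\top\by_t)^2$. Each deviates from its mean by more than $\delta$ with probability at most $2\e^{-c\delta^2T}$. Take a union bound over $1/4$-nets of the unit spheres of the spaces $\mR^{J_i}$, which have at most $N9^{n_{\max}+1}$ points in total. By Condition~\ref{c3}, $\|\wh\bSig-\bSig\|=o_p(1)$.

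The equation $\bGam=\ol\bB\bGam\ol\bB^\top+\sigma^2\bI$ can be written as
\[
(1-\nu^2)(\bGam-\gamma\bI)=\beta\bW\bGam\ol\bB^\top+\nu\beta\bGam\bW^\top.
\]
The rows of $\bW$ have squared norm at most $1/n_{\min}$, so $\|(\bGam-\gamma\bI)_{J_iJ_i}\|_F^2=O(|J_i|/n_{\min})$. Summing over $i$ gives
\begin{equation}\label{iso}
\|\bSig-\gamma\bI\|_F^2=O(M/n_{\min}+N)=o(M).
\end{equation}

\emph{Step 2: the noise.} With probability tending to one, $\wt\bth=\tau\bx+\sigma T^{-1/2}\wh\bSig^{-1}\bZ$, where $\bZ=\sigma^{-1}T^{-1/2}\sum_t(\mathcal X_{it}\varepsilon_{it})_{i\in[N]}$. Given $\bx$ and the past, each summand is centered Gaussian, and the conditional covariances add up to $\wh\bSig$. We use the standard device of completing the covariance of a martingale.

Choose $\epsilon_N\to0$ with $P(\|\wh\bSig-\bSig\|\le\epsilon_N)\to1$, and let $\bSig'=\bSig+\epsilon_N\bI$. Keep the $t$th summand if the first $t$ conditional covariances add up to a matrix $\preceq\bSig'$. This event is determined at time $t-1$. Let $\mathbf V$ be the total covariance of the summands kept. Let $\bZ'$ be their sum plus $(\bSig'-\mathbf V)^{1/2}\bxi_0$, where $\bxi_0$ is an independent standard normal vector. Successive conditioning gives $E\{\exp(\ba^\top\bZ'-\ba^\top\bSig'\ba/2)\mid\bx\}=1$ for every $\ba$. Hence $\bZ'=(\bSig')^{1/2}\bxi$, where $\bxi$ is standard normal and independent of $\bx$.

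When $\|\wh\bSig-\bSig\|\le\epsilon_N$, all summands are kept and $\|\bZ-\bZ'\|^2\le2\epsilon_N\|\bxi_0\|^2=o_p(M)$. By \eqref{iso}, $E\|(\bSig^{-1/2}-\gamma^{-1/2}\bI)\bxi\|^2=o(M)$. The last $2N$ coordinates of $\bxi$ have squared norm $o_p(M)$, and we replace them by zero. Since $\sigma^2/(\gamma T)=\kappa^2$, we obtain
\begin{equation}\label{ols}
\|\wt\bth-\tau\bx-\kappa\bxi\|=o_p(\kappa\sqrt M).
\end{equation}
The vectors $\bu=(\tau\bx+\kappa\bxi)/\omega$ and $\bu'=(\kappa\bx-\tau\bxi)/\omega$ are independent and standard normal in $\mR^{\cE}$.

\emph{Step 3: the fit.} First, $d_G^2(\bu)=M\Psi+o_p(M)$. To see this, pass to a subsequence along which $N\log G/M$ tends to zero or is bounded away from zero. In the first case $1-\Psi\le2N\log G/M\to0$, and the claim follows from \eqref{lowp} and $d_G(\bu)\le\|\bu\|$. In the second case Theorem~\ref{t2}(b) applies by Condition~\ref{c3}.

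Let $\bu^*$ be a nearest point of $\cM_G$ to $\bu$, and let $\omega\wh\bu\in\Theta_G$ be the least-squares estimator. Both $\bu^*$ and $\wh\bu$ have norm $O_p(\sqrt M)$, because $\mathbf0\in\Theta_G$. By Step 1 and \eqref{ols},
\begin{equation}\label{swap}
\|\bv-\wt\bth/\omega\|_{\wh\bSig}^2=\|\bv-\bu\|_{\bSig}^2+o_p(M)\qquad\text{for }\bv\in\{\bu^*,\wh\bu\}.
\end{equation}
By \eqref{iso}, we can choose $\delta_N\to0$ so that the eigenvectors of $\bSig$ with eigenvalues outside $[\gamma-\delta_N,\gamma+\delta_N]$ span a space of dimension $o(M)$. Let $\Pi$ be the orthogonal projection on this space. Apply \eqref{lowp}, taking for $\cU$ the image of this space in the edge coordinates. Uniformly over $\bv\in\Theta_G$, this gives
\begin{equation}\label{perp}
\|(\bI-\Pi)(\bu-\bv)\|^2\ge M\Psi-o_p(M).
\end{equation}
For $\bv=\bu^*$ it forces $\|\Pi(\bu-\bu^*)\|^2=o_p(M)$, and so $\|\bu-\bu^*\|_{\bSig}^2=\gamma M\Psi+o_p(M)$. By \eqref{quad} and \eqref{swap},
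\[
(\gamma-\delta_N)\|(\bI-\Pi)(\bu-\wh\bu)\|^2+\lambda_{\min}(\bSig)\|\Pi(\bu-\wh\bu)\|^2\le\|\bu-\wh\bu\|_{\bSig}^2\le\gamma M\Psi+o_p(M).
\]
Together with \eqref{perp}, this shows that
\begin{equation}\label{fit}
\|\bu-\wh\bu\|^2=M\Psi+o_p(M),\qquad N\{\wh Q_G-Q(\wt\bth)\}=\gamma\omega^2M\{\Psi+o_p(1)\}.
\end{equation}
The argument includes $G=1$, for which $\Psi=1$. Since $T\gamma\omega^2/\sigma^2=1+\tau^2/\kappa^2$, part (b) follows.

\emph{Step 4: the risk.} The edge coordinates alone contribute at least $d_G^2(\bu)$ to $\|\bu-\wh\bu\|^2$. By \eqref{fit}, the other coordinates of $\wh\bu$ have squared norm $o_p(M)$, and we replace them by zero. Every multiple of $\wh\bu$ now lies in $\cM_G$. Hence
\[
\langle\wh\bu,\bu-\wh\bu\rangle^2\le\|\wh\bu\|^2\{\|\bu-\wh\bu\|^2-d_G^2(\bu)\}=o_p(M^2).
\]
As $\|\bu\|^2=M+o_p(M)$, both $\|\wh\bu\|^2$ and $\langle\wh\bu,\bu\rangle$ equal $M(1-\Psi)+o_p(M)$.

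The vector $\wh\bu$ may depend on $\bu'$, so $\langle\wh\bu,\bu'\rangle$ needs a separate argument. For fixed $\alpha$, the vector $\bu_\alpha=\bu\cos\alpha+\bu'\sin\alpha$ is standard normal. By \eqref{lowp},
\[
\langle\wh\bu,\bu_\alpha\rangle\le\|\wh\bu\|\{\|\bu_\alpha\|^2-d_G^2(\bu_\alpha)\}^{1/2}\le M(1-\Psi)+o_p(M).
\]
Using both $\alpha$ and $-\alpha$, with $0<\alpha<\pi/2$, gives $|\langle\wh\bu,\bu'\rangle|\le M(1-\cos\alpha)/\sin\alpha+o_p(M)$. Since $\alpha$ can be arbitrarily small, $\langle\wh\bu,\bu'\rangle=o_p(M)$. Finally, $\bx=(\tau\bu+\kappa\bu')/\omega$, and therefore
\begin{align*}
M^{-1}\|\wh\bB_G-\bB\|_F^2&=M^{-1}\|\omega\wh\bu-\tau\bx\|^2+o_p(\omega^2)\\
&=(\omega^2-2\tau^2)(1-\Psi)+\tau^2+o_p(\omega^2)=\Psi\tau^2+(1-\Psi)\kappa^2+o_p(\omega^2).
\end{align*}
This proves part (a). \qed

\end{document}
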